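# Sharp Sample Size Thresholds for the Semi-Smooth Newton Path with Independent Gaussian Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semi-smooth Newton (SSN) algorithm of Shi, Huang, Jiao and Yang computes SCAD and MCP paths with as little as one linear solve per tuning parameter. We determine how many observations it needs to return the oracle estimator. The results are asymptotic. They assume a design with independent Gaussian entries, $p/n\to\infty$, and noise that is small compared with the weakest coefficient. Suppose the $k\le p^{1-c}$ nonzero coefficients have a fixed law, bounded away from zero and infinity. Then the algorithm succeeds above an explicit multiple of $k\log(p/k)$, and it breaks down below that multiple except at countably many values. As the concavity parameter and the grid ratio tend to one, the MCP threshold meets a lower bound that we prove for all working-set algorithms, for every such law. For log-uniform coefficients whose dynamic range $D\to\infty$ is at most polynomial in $p$, and noise within a factor $D^{o(1)}$ of the detection limit, the information-theoretic threshold is $k+k\log(p/k)/\log D$. A rescaled MCP path attains it in the same limit. Without rescaling, the MCP iteration can cycle when $k/n$ lies in an explicit interval.

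## I. Introduction

We study variable selection in the linear model
$$y=X\beta^\dagger+\varepsilon,$$
where $X\in\mathbb R^{n\times p}$ and $\beta^\dagger$ has a support $S$ of size $k$. The benchmark is the oracle estimator $\beta^o$, the least squares fit on $S$. The SCAD [2] and MCP [3] penalties $P$ were designed so that $\beta^o$ is a local minimizer of
$$\tfrac12\|y-X\beta\|^2+\sum_j P(\beta_j;\lambda,\gamma).$$
The criterion is nonconvex, so this property is useful only if an algorithm reaches $\beta^o$.

For the LASSO the required sample size is known exactly. With independent Gaussian predictors, the threshold for signed support recovery is $2k\log(p-k)$, and large coefficients do not lower it [4]. For SCAD and MCP, local linear approximation and pathwise methods reach the oracle estimator under sparse or restricted eigenvalue conditions [5]–[7]. These conditions require $n\ge Ck\log(p/k)$ with an unspecified constant. Other fast selectors have guarantees of the same kind [8], [9]. Such results do not say how many observations a concave penalty saves, or whether another algorithm could save more.

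Shi et al. [1] apply SSN to the KKT equations along a geometric grid of tuning parameters. They analyze local convergence, and they report that one step per grid point works well on signals with log-uniform magnitudes. They leave the statistical analysis of the path open. Global results for related methods [10], [11] need strong conditions on the design. For example, the coherence condition in [10] requires $n$ of order $k^2\log p$ for Gaussian predictors.

This paper gives three main results for independent Gaussian designs.

First, the behavior of the SSN path is decided by an explicit function of $\lambda$, which we call the load (Theorem 1). For coefficients with a fixed bounded law, this gives an exact threshold constant (Theorem 2).

Second, no working-set algorithm can do essentially better (Theorem 3). Such an algorithm may evaluate $o(n)$ full gradients, read $kp^{o(1)}$ columns, and compute without limit on what it has seen. For each coefficient law, the MCP threshold tends to our lower bound as $\gamma\downarrow1$ and the grid is refined.

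Third, for the log-uniform signals of [1] with a growing dynamic range, we find the information-theoretic threshold. A rescaled MCP path attains it in the same limit (Theorem 4). Theorem 5 shows what can go wrong without the rescaling when $k$ is proportional to $n$.

Section II describes the algorithm. Section III states the results with their assumptions and compares them with earlier work. Section IV evaluates the constants, and Section V concludes. The proofs are in the Appendix.

## II. Semi-smooth Newton Algorithm along the Solution Path

### A. Notations and Background

Throughout, $X$ has independent $N(0,1/n)$ entries and $\varepsilon\sim N(0,\sigma^2I_n)$. The objects $X,\varepsilon,\beta^\dagger$ are independent. We write $\|\cdot\|$ for the Euclidean and operator norms, and put
$$\beta_{\min}=\min_{j\in S}|\beta_j^\dagger|,\qquad L=\log(p/n).$$
Indices outside $S$ are called *false*. The abbreviation w.h.p. means with probability tending to one. The parameters $\gamma$ and $\rho$ are fixed as $n\to\infty$.

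The thresholding function $T(\cdot;\lambda)$ of the penalty is odd, continuous and piecewise affine. For $u\ge0$,
$$u-T(u;\lambda)=\begin{cases}\min\{u,\ (\gamma\lambda-u)_+/(\gamma-1)\}&\text{for MCP, }\gamma>1,\\ \min\{u,\ \lambda,\ (\gamma\lambda-u)_+/(\gamma-2)\}&\text{for SCAD, }\gamma>2.\end{cases}\tag{1}$$
It vanishes for $|u|\le\lambda$ and is the identity for $|u|\ge\gamma\lambda$.

We use standard chi-square and binomial tail bounds and the following fact [12]. If $Z$ is an $N\times q$ standard Gaussian matrix, then with probability at least $1-2e^{-x}$,
$$\big|\,\|Zv\|-\sqrt N\,\big|\le\sqrt q+\sqrt{2x}\quad\text{for all unit vectors }v.\tag{2}$$

### B. The Algorithm

Fix $\rho\in(0,1)$ and the grid $\{\rho^i:i\in\mathbb Z\}$. Let $\lambda_{\min}$ be a deterministic grid point.

**Algorithm 1 (SSN path).** Set $\beta^0=0$ and $z^0=X^Ty$. Let $\lambda_0$ be the smallest grid point that is at least $\max\{\|X^Ty\|_\infty,\lambda_{\min}\}$. For $t=1,2,\dots$:

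1. Choose $\lambda_t\in\{\lambda_{t-1},\rho\lambda_{t-1}\}$ with $\lambda_t\ge\lambda_{\min}$.
2. Let $A_t=\{j:|z_j^{t-1}|>\lambda_t\}$. If $|A_t|\ge n$, stop and declare a *breakdown*.
3. Put $a_t=1$ (*plain* version) or $a_t=1-|A_t|/n$ (*rescaled* version).
4. Let $T_j^t$ be the affine function that agrees with $T(\cdot;\lambda_t)$ on the piece containing $z_j^{t-1}$. Solve the linear system
$$a_td^t=X^T(y-X\beta^t),\qquad \beta_j^t=T_j^t(\beta^t_j+d^t_j)\quad(1\le j\le p),\tag{3}$$
and set $z^t=\beta^t+d^t$.

With $a_t=1$, system (3) is the Newton step of Algorithms 2 and 3 in [1]. We round $\lambda_0$ to the grid, and we replace the cap $n/\log p$ on the model size by $n$. The *standard schedule* takes one step per grid point down to $\lambda_{\min}$, followed by $\lceil\log n\rceil$ further steps at $\lambda_{\min}$.

## III. Thresholds, Optimality and Complexity

### A. Analysis of the Solution Path

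Let $b_\lambda=T(\beta^\dagger;\lambda)-\beta^\dagger$ and $k_\lambda=|\{j:|\beta_j^\dagger|\ge(\gamma+1)\lambda\}|$. Define the *load*
$$\Theta(\lambda)=\frac{2L\,(\|b_\lambda\|^2+n\sigma^2)}{\rho^2\lambda^2\,(n-k_\lambda)}.$$

**Theorem 1.** Let $\beta^\dagger$ be deterministic, and fix $c_0,\eta\in(0,1)$. Assume
$$p/n\to\infty,\quad(\log p)^2=o(n),\quad k\le(1-c_0)n,\quad \|\beta^\dagger\|_\infty+\sigma\le e^p\lambda_{\min}.$$
Run the rescaled version with either penalty and any schedule. If $k=o(n)$, the plain version is also allowed.

**(a)** Suppose $\Theta(\lambda)\le1-\eta$ at all grid points $\lambda\ge\lambda_{\min}$. Then w.h.p. every step is well defined and every $A_t$ has $o(n/L)$ false indices. Suppose also that
$$\lambda_{\min}\ge(1+\eta)\,\sigma\sqrt{2n\log p/(n-k)},\tag{4}$$
and let $t_0$ be the first step with $(\gamma+1)\lambda_{t_0}\le\beta_{\min}$. Then w.h.p. $\beta^t=\beta^o$ for all $t\ge t_0+\log n$.

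**(b)** Let $\lambda^*$ be the largest grid point with $\Theta(\lambda^*)\ge1+\eta$, and suppose the schedule continues to $\rho\lambda^*$. Then there is a constant $\theta>0$ such that w.h.p. some $A_t$ has more than $\theta n/L$ false indices. If also $\Theta\le1-\eta$ at all grid points above $\lambda^*$, then w.h.p. the algorithm breaks down at its first step at $\rho\lambda^*$.

*Proof.* See Appendices A and B.

From now on, $S$ is a uniformly random set of size $k\le p^{1-c}$ for a fixed $c>0$. The nonzero coefficients are independent copies of a variable $B$ with $|B|\ge1$. We use the standard schedule, and $\lambda_{\min}$ is the largest grid point not exceeding $1/(\gamma+1)$.

**Model I (fixed law).** The law of $B$ is fixed and bounded, and $k/\log p\to\infty$. Moreover,
$$\frac{n}{2k\log(p/k)}\to\delta\in(0,\infty),\qquad 2\sigma^2\log(p/k)\to\kappa>0,\qquad \limsup\sigma\sqrt{2\log p}<\tfrac12 .$$
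Define
$$\delta(\lambda)=\frac{\mathbb E\,(B-T(B;\lambda))^2}{\rho^2\lambda^2-\kappa},\qquad \delta_{\rm SSN}=\max_{\text{grid }\lambda\ge\lambda_{\min}}\delta(\lambda),\qquad \delta_*=\sup_{\lambda\ge1}\frac{\mathbb E[B^2;|B|\le\lambda]}{\lambda^2-\kappa}.$$

**Theorem 2.** In Model I, assume $\limsup\sigma\sqrt{2\log p}<\rho^2/(\gamma+1)$. Run either version of Algorithm 1.

**(a)** If $\delta>\delta_{\rm SSN}$, it returns $\beta^o$ w.h.p.

**(b)** If $\delta<\delta_{\rm SSN}$ and $\delta\ne\delta(\lambda)$ for every grid point $\lambda\geq\lambda_{\min}$, it breaks down w.h.p.

**(c)** For MCP,
$$\delta_*\le\delta_{\rm SSN}\le\frac{1-\kappa}{\rho^2/\gamma^2-\kappa}\,\delta_*.$$
In particular, $\delta_{\rm SSN}\to\delta_*$ as $\gamma\downarrow1$ and $\rho\uparrow1$.

*Proof.* See Appendix C.

### B. Computational Complexity and Optimality

A step costs $O(np+n|A_t|^2)$ operations. In Theorem 2(a) the algorithm takes $O(\log p)$ steps. Each step evaluates one gradient and uses $O(k)$ columns of $X$. The algorithm therefore belongs to the following class.

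**Definition 1.** A *working-set algorithm* is given $y$ and all parameters of the model. It may request $X^Tv$ for $o(n)$ vectors $v$, and it may read $kp^{o(1)}$ columns of $X$. The requests may be adaptive and randomized. Its computation is unrestricted.

Within these budgets, the class contains orthogonal matching pursuit, hard thresholding pursuit and active set methods for any penalty. It also contains methods that solve best subset selection exactly on each working set.

**Theorem 3.** In Model I with $\delta<\delta_*$, every working-set algorithm recovers $S$ with probability tending to zero.

*Proof.* See Appendix D.

Thus $\delta_*$ is the exact threshold for this class, for every law of $B$ in Model I. The MCP path approaches it without using that law.

### C. The Information-Theoretic Limit

**Model II (log-uniform law).** Let $B=\pm D^U$, with a fair sign and $U$ uniform on $[0,1]$. The simulations in [1] use this law with $D=10$. We assume
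$$D\to\infty,\quad\log D=O(\log p),\quad(\log p)^2=o(k),\quad \sigma\sqrt{\log p}\to0,\quad \sigma\sqrt{\log p}=D^{-o(1)}.$$
Define
$$n(x)=k+x\,\frac{k\log(p/k)}{\log D},\qquad \Gamma=\frac2{\rho^2}\int_0^\infty(u-T(u;1))^2\,\frac{du}u.$$

**Theorem 4.** In Model II, let $n$ be of the same order as $n(1)$, and fix $\eta\in(0,1)$.

**(a)** If $n\ge(1+\eta)n(\Gamma)$, the rescaled version returns $\beta^o$ w.h.p. So does the plain version if $\log D=o(\log p)$.

**(b)** If $(1+\eta)k\le n\le(1-\eta)n(\Gamma)$, then w.h.p. the rescaled path has an active set with more than $\theta n/L$ false indices, for a constant $\theta>0$.

**(c)** If $n\le(1-\eta)n(1)$, every estimator recovers $S$ with probability tending to zero.

*Proof.* See Appendix E.

For MCP, $\Gamma\to1$ as $\gamma\downarrow1$ and $\rho\uparrow1$. Hence $n(1)$ is the information-theoretic threshold of Model II. At any fixed factor above it, $O(\log p)$ Newton steps recover the support.

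### D. The Role of the Rescaling

When $k$ is proportional to $n$, a single false index can trap the plain iteration.

**Theorem 5.** Run the plain MCP iteration at a fixed $\lambda$. Assume $\log p=o(n)$, $k/n\to\alpha\in(0,1-1/\gamma)$, $\sigma\sqrt{\log p}=o(\lambda)$ and $\beta_{\min}\ge(\gamma+1)\lambda$. Start from any $z^0$ such that

- $|z_i^0|\ge\gamma\lambda$ for all $i\in S$;
- $\lambda<|z^0_j|<\gamma\lambda$ for one false index $j$;
- $|z_i^0|\le\lambda$ for all other indices.

If
$$\frac{\gamma-1}{2\gamma}<\alpha<\frac{\gamma-1}{\gamma+1},$$
then w.h.p. the iterates form a cycle of period two. If $\alpha$ is outside the closure of this interval, then w.h.p. $\beta^3=\beta^o$.

*Proof.* See Appendix F.

### E. Discussion of Related Work

That spread-out magnitudes help successive decoding is a known idea from communication theory. Joseph and Barron [13] reach channel capacity with exponentially decaying coefficients, and Fletcher, Rangan and Goyal [14] use a similar power profile for support detection. Those decoders are given the magnitudes or their ordering. Here both are unknown, and estimating the magnitudes accounts for the term $k$ in $n(1)$.

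Takeuchi [15] derives law-dependent thresholds of order $k\log(p/k)$ for Bayesian message passing, with vanishing squared error as the goal. Our results concern the exact oracle estimator and an iteration that uses no prior. The factor $1-|A_t|/n$ is the degrees-of-freedom correction known from the debiased LASSO [16].

For $|B|=1$ and small $\kappa$, the threshold in Theorem 3 approaches $2k\log(p/k)$. Evidence for a computational barrier of this order comes from overlap gaps [17] and from low-degree bounds for detection [18]. The lower bounds of [19] cover a fixed number of first-order steps when $n$ is proportional to $p$. Theorem 3 has a sharp constant for every law in Model I and allows $o(n)$ gradients. It does not cover all polynomial-time algorithms, or even products $Xw$ with dense $w$. The change of measure in Theorem 4(c) is the standard device for strong converses [20].

## IV. Numerical Examples

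Integrating (1) gives
$$\rho^2\Gamma_{\rm mcp}=\frac{2\gamma^2\log\gamma}{(\gamma-1)^2}-\frac{2\gamma}{\gamma-1},\qquad \rho^2\Gamma_{\rm scad}=1+2\log2+\frac{2\gamma^2\log(\gamma/2)}{(\gamma-2)^2}-\frac{3\gamma-2}{\gamma-2}.$$
The table evaluates these formulas; it does not report simulations.

| Penalty | $\gamma$ | $\Gamma$ as $\rho\uparrow1$ | $\Gamma$ at $\rho=0.9$ |
|---|---|---|---|
| MCP | 1.1 | 1.07 | 1.31 |
| MCP | 2.7 | 1.83 | 2.26 |
| SCAD | $\downarrow2$ | 2.39 | 2.95 |
| SCAD | 3.7 | 2.86 | 3.53 |

The defaults in [1] are $\gamma=2.7$ for MCP and $\rho\approx0.9$. With these values, the rescaled path is asymptotically within a factor $2.3$ of the information-theoretic limit in Model II. The LASSO threshold $2k\log(p-k)$ exceeds that limit by a factor of order $\log D$. For $\gamma=2.7$, the cycling interval in Theorem 5 is approximately $(0.315,0.459)$.

## V. Conclusion

For independent Gaussian predictors and small noise, the sample size needed by the SSN path is governed by the bias of the thresholding rule. As $\gamma\downarrow1$ and $\rho\uparrow1$, the MCP path is optimal among working-set algorithms in Model I. Its rescaled version is optimal among all estimators in Model II.

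Three questions remain. First, correlated designs are not covered. Second, if the load is $1+o(1)$ at a grid point before it exceeds one, we prove that many false indices enter, but not that the algorithm breaks down. Third, $\lambda_{\min}$ is assumed to lie between the noise and signal levels, and we do not analyze data-driven choices of it.

## Appendix

### A. Gaussian Estimates

Fix a grid point $\lambda$, and put
$$F=\{j:|\beta_j^\dagger|\ge(\gamma+1)\lambda\},\quad G=F^c,\quad c=1-|F|/n,\quad b=b_\lambda,\quad v=\varepsilon-Xb.$$
Note that $b_F=0$ and $c\ge c_0$. Let $X_F^+=(X_F^TX_F)^{-1}X_F^T$ and $\Pi=I-X_FX_F^+$.

For a pair with $ad=X^T(y-X\beta)$, define
$$e=\beta+d-\beta^\dagger,\qquad w_F=d_F,\qquad w_G=\beta_G-T(\beta_G^\dagger;\lambda).$$
The equations indexed by $F$ give
$$\beta_F-\beta_F^\dagger=X_F^+(v-X_Gw_G)-a(X_F^TX_F)^{-1}w_F.$$
Substituting this into the remaining equations yields
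$$e=g+Rw,\tag{5}$$
where
$$g=\begin{pmatrix}X_F^+v\\ b_G+X_G^T\Pi v/a\end{pmatrix},\qquad R=R(a)=\begin{pmatrix}I-a(X_F^TX_F)^{-1}&-X_F^+X_G\\ (X_F^+X_G)^T&I-X_G^T\Pi X_G/a\end{pmatrix}.$$

Let $U$ be a fixed index set, and let $(|U|+x)/n$ be below a small constant. We claim that, with probability at least $1-Ce^{-x}$,
$$\|R(c)_{UU}\|\le C\sqrt{(|U|+x)/n}.\tag{6}$$
Put $U_1=U\cap F$ and $U_2=U\cap G$. The matrices $nX_{U_2}^T\Pi X_{U_2}$ and $n\big[((X_F^TX_F)^{-1})_{U_1U_1}\big]^{-1}$ are standard Wishart, with $cn$ and $cn+|U_1|$ degrees of freedom. So (2) bounds both diagonal blocks. It also shows that the rows $U_1$ of $X_F^+$ form a matrix of bounded norm. That matrix is independent of $X_{U_2}$, so (2) bounds the off-diagonal block as well. This proves (6).

Let $s=n/L$. The assumptions give $s/\log p\to\infty$. Fix constants $C_1,C_2$ and a small $\theta>0$, and put $m=\lfloor\theta s\rfloor$. Let $\mathcal U$ be the family of sets with at most $C_2s$ indices in $S$ and at most $m$ false indices.

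**Lemma 1.** Let $\epsilon_n\to0$. Consider $O(p)$ deterministic grid points with $\Theta(\lambda)\le C_1$. W.h.p. the following hold at all of them, for all $|a-c|\le\epsilon_n$. The constant $K$ does not depend on $\theta$.

(i) $\|R_{UU'}\|\le\mu:=K\sqrt\theta$ for all $U,U'\in\mathcal U$.

(ii) $\|g_U\|\le K\lambda\sqrt m$ for all $U\in\mathcal U$.

(iii) If $\Theta(\lambda)\le1-\eta$, at most $m/2$ false indices have $|g_j|>(1-\eta/8)\rho\lambda$.

(iv) If $\Theta(\lambda)\ge1+\eta$, at least $2n$ false indices have $|g_j|>(1+\eta/8)\rho\lambda$.

*Proof.* Each estimate below fails with probability $O(p^{-2})$, so a union bound covers the grid points.

Since $k\le n$, the part of $U$ in $S$ can be chosen in at most $\exp(Cs\log L)=e^{o(n)}$ ways. The false part can be chosen in at most $(ep/m)^m=e^{(\theta+o(1))n}$ ways. Apply (6) to $U\cup U'$ with $x=3\theta n$. Replacing $c$ by $a$ changes this block by $o(1)$. This proves (i).

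Put $\omega^2=\sigma^2+\|b\|^2/n$ and $\tau^2=\omega^2/c$. If $\omega=0$ then $g=0$, so assume $\omega>0$. We have
$$2L\tau^2=\Theta(\lambda)\rho^2\lambda^2,\qquad\|b\|^2\le Cs\lambda^2.$$
The vector $v\sim N(0,\omega^2I)$ is independent of $X_F$. Hence $\|\Pi v\|^2=(1+o(1))cn\omega^2$.

Consider first the indices in $S$. By (2), $\|X_F^+\|\le C$. So given $X_F$, the vector $g_F$ is centered Gaussian with covariance at most $C\tau^2I$. On $H=S\setminus F$, conditioning on $v$ and $X_F$ gives
$$X_H^T\Pi v=-\frac{\|\Pi v\|^2}{n\omega^2}\,b_H+\zeta,$$
where $\zeta$ is centered Gaussian with covariance at most $(\|\Pi v\|^2/n)I$. Thus $g_H=o(1)\,b_H+\zeta/a$. A union bound over all $U\subset S$ with $|U|\le C_2s$ now gives
$$\|g_U\|\le o(\|b\|)+C\tau\sqrt{s\log L}=o(\lambda\sqrt m).$$

For false $j$, we have $g_j=\|\Pi v\|\xi_j/(a\sqrt n)=(1+o(1))\tau\xi_j$, where the $\xi_j$ are independent standard normals. A union bound gives $\|\xi_U\|^2\le CmL$ for all sets of at most $m$ false indices. This proves (ii).

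Finally, the number of false $j$ with $|\xi_j|>(1+\eta/8)\sqrt{2L}$ is binomial with mean at most $ne^{-\eta L/4}=o(m)$. The number with $|\xi_j|>(1-\eta/8)\sqrt{2L}$ has a mean that grows faster than $n$. Moreover,
$$\sqrt{1-\eta}\,(1+\eta/8)<1-\eta/8,\qquad\sqrt{1+\eta}\,(1-\eta/8)>1+\eta/8.$$
Binomial tail bounds give (iii) and (iv). ∎

### B. Proof of Theorem 1

*Step 1: preparation.* Let $\bar\lambda$ be the smallest grid point above $p^2(\|\beta^\dagger\|_\infty+\sigma+\lambda_{\min})$. W.h.p. $\bar\lambda\ge\lambda_0$. A step at a grid point $\lambda\ge\lambda_0$ returns $\beta=0$ and $z=X^Ty$. We may therefore start the algorithm at $\bar\lambda$, and only $O(p)$ grid points occur.

In case (b), we consider only grid points $\lambda\ge\lambda^*$. Above $\lambda^*$ the load is less than $2$. By (1), $\|b_\lambda\|$ is nondecreasing in $\lambda$, so $\Theta(\lambda^*)\le2/(c_0\rho^2)$. Take this value as $C_1$ in both cases.

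Let $M_\lambda=\{j:\lambda/2<|\beta_j^\dagger|<(\gamma+1)\lambda\}$. Let $\lambda'$ be the smallest grid point that is at least $(\gamma+1)\lambda$. On $M_\lambda$ we have $b_{\lambda'}=-\beta^\dagger$, so
$$|M_\lambda|\le4\|b_{\lambda'}\|^2/\lambda^2\le Cs.$$
Choose $C_2\ge2$ so that $|M_\lambda|\le(C_2-1)s$. We work on the event of Lemma 1, with $\theta$ sufficiently small. The constants $C$ below do not depend on $\theta$.

*Step 2: one Newton step.* Write $e^t=z^t-\beta^\dagger$ and $\Phi_t=\max_{U\in\mathcal U}\|e_U^t\|$. Consider the bound
$$\Phi_t\le2K\lambda_t\sqrt m.\tag{7}$$
It holds at $\bar\lambda$, where $w=0$ and $e=g$. Suppose it holds at step $t-1$, and that $A_t$ has at most $m$ false indices. We show that step $t$ is well defined and satisfies (7). Put $\lambda=\lambda_t$.

At most $s$ indices in $S$ have $|e^{t-1}_j|\ge\lambda/2$. Otherwise $\Phi_{t-1}\ge\lambda\sqrt s/2$, which contradicts (7) for small $\theta$. Let $U_t$ consist of these indices, the set $M_\lambda$, and the false indices of $A_t$. Then $U_t\in\mathcal U$.

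Outside $U_t$, the map $T_j^t$ is the identity for $j\in F$ and is zero for $j\in G$. This has two consequences. First, $|A_t|=|F|+O(s)<n$, so $a_t-c=o(1)$ uniformly in $t$, in both versions. Second, every solution of (3) has $w^t$ supported on $U_t$.

The slopes of $T$ are bounded, and $T_j^t(z_j^{t-1})=T(z_j^{t-1};\lambda)$. Hence
$$|\beta_j^t-T(\beta_j^\dagger;\lambda)|\le C|z_j^t-z_j^{t-1}|+C|z_j^{t-1}-\beta_j^\dagger|.$$
For $j\in F$ we also have $d_j^t=e_j^t-(\beta_j^t-T(\beta_j^\dagger;\lambda))$. So for all $j$,
$$|w_j^t|\le C_3(|e_j^t|+|e_j^{t-1}|).\tag{8}$$

A solution of the homogeneous version of (3) has $w$ supported on $U_t$, $e=Rw$ and $|w_j|\le C_3|e_j|$. Thus $\|w\|\le C_3\mu\|w\|$, which forces $w=0$ and then $\beta=d=0$. So (3) has a unique solution.

By (5), (8) and Lemma 1,
$$\Phi_t\le K\lambda\sqrt m+C_3\mu(\Phi_t+\Phi_{t-1}).$$
If $C_3\mu\le\rho/4$, this gives (7). It follows that $\|w^t\|\le C\lambda\sqrt m$, and that $\|(Rw^t)_U\|\le C\mu\lambda\sqrt m$ for all $U\in\mathcal U$. For small $\theta$, therefore,
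$$\text{at most }m/2\text{ false indices have }|(Rw^t)_j|>\eta\rho\lambda/8.\tag{9}$$

*Step 3: the next active set.* For false $j$ we have $z_j^t=g_j+(Rw^t)_j$. Suppose $\Theta(\lambda_t)\le1-\eta$. Since $\lambda_{t+1}\ge\rho\lambda_t$, Lemma 1(iii) and (9) show that $A_{t+1}$ has at most $m$ false indices. The induction continues. As $\theta$ can be arbitrarily small, this proves the first claim of (a).

For (b), suppose all active sets through the last step at $\lambda^*$ have at most $m$ false indices. Then Step 2 applies to all these steps. By Lemma 1(iv) and (9), the first active set at $\rho\lambda^*$ has at least $2n-m/2>n$ false indices. So in every case some active set has more than $m$ false indices. If all earlier loads are at most $1-\eta$, the supposition holds by the preceding paragraph. This proves (b).

*Step 4: exact recovery.* For $t\ge t_0$ we have $F=S$ and $b=0$. Each $g_j$ is conditionally Gaussian with variance $(1+o(1))\sigma^2/c$. For $j\in S$ this follows from (6) with $|U|=1$. By (4), w.h.p. $\|g\|_\infty\le(1-\eta/3)\lambda_{\min}$.

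Let $E$ consist of the false indices in $A_{t+1}$ and the indices $j\in S$ with $|z_j^t|<\gamma\lambda_{t+1}$. Then $E\subset U_{t+1}$, and $w^{t+1}$ is supported on $E$. On $E$ we have $|e_j^t|>\lambda_{t+1}$, so $|e_j^t|\le(3/\eta)|(Rw^t)_j|$. Hence
$$\lambda_{t+1}\sqrt{|E|}\le\|e^t_E\|\le3\mu\|w^t\|/\eta.$$
Also $\|e_E^{t+1}\|\le\lambda_{t+1}\sqrt{|E|}+\mu\|w^{t+1}\|$. With (8), this gives $\|w^{t+1}\|\le C\|e_E^t\|$.

Put $x_t=\|w^t\|/\lambda_t$. For small $\theta$ we obtain
$$x_{t+1}\le x_t/3,\qquad\sqrt{|E|}\le x_t/3.$$
Since $x_{t_0}\le C\sqrt m\le\sqrt n$, the set $E$ is empty once $t+1\ge t_0+\log n$. System (3) is then least squares on $S$. ∎

### C. Proof of Theorem 2

Here $k=o(n)$ and $L=(1+o(1))\log(p/k)$. Condition on $\beta^\dagger$. By the law of large numbers,
$$\Theta(\lambda)\to\frac{\mathbb E(B-T(B;\lambda))^2/\delta+\kappa}{\rho^2\lambda^2}.$$
The convergence is uniform over grid points $\lambda\ge\lambda_{\min}$, because $b_\lambda=-\beta^\dagger$ at all but finitely many of them.

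Since $\lambda_{\min}>\rho/(\gamma+1)$, the noise assumption gives $\rho^2\lambda^2>\kappa$, and it gives (4) for small $\eta$. The limiting load is below one when $\delta>\delta(\lambda)$ and above one when $\delta<\delta(\lambda)$. It tends to zero as $\lambda\to\infty$, and $\delta(\lambda_{\min})=0$. Parts (a) and (b) now follow from Theorem 1.

For (c), let $u\ge1$ and take a grid point $\lambda\in[u,u/\rho)$. Then $\delta(\lambda)\ge\mathbb E[B^2;|B|\le u]/(u^2-\kappa)$, which proves the lower bound.

For the upper bound, note that $\delta(\lambda)=0$ if $\gamma\lambda<1$. Otherwise, with $u=\gamma\lambda$,
$$\delta(\lambda)\le\frac{\mathbb E[B^2;|B|\le u]}{\rho^2u^2/\gamma^2-\kappa}\le\delta_*\,\frac{u^2-\kappa}{\rho^2u^2/\gamma^2-\kappa}.$$
The last ratio is largest at $u=1$. ∎

### D. Proof of Theorem 3

*Step 1: reductions.* Since $\delta<\delta_*$, there is $\lambda\ge1$ with
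$$\lambda^2<\kappa+\mathbb E[B^2;|B|\le\lambda]/\delta.\tag{10}$$
Reveal the coefficients of magnitude larger than $\lambda$, together with their columns, and remove them from the model. W.h.p. a positive fraction of the coefficients remains. We keep the letters $k,p$ for the reduced model. Still $\log(p/k)=(1+o(1))L$, and $kL$ is of order $n$.

Reveal also the list $u_1,\dots,u_k$ of the remaining values, and condition on it. Their positions $\pi(1),\dots,\pi(k)$ form a uniformly random injection. Put $\omega^2=\sigma^2+\|u\|^2/n$. We may assume that $2L\omega^2$ converges to the right side of (10).

Let $m=\lfloor\theta k\rfloor$. For $I\subset\{1,\dots,k\}$ with $|I|=m$, put $\omega_I^2=\sigma^2+\|u_{I^c}\|^2/n$. By (10), there are constants $\theta,\eta>0$ such that, for large $n$,
$$\lambda^2\le(1-\eta)\,2L\omega_I^2\quad\text{for all such }I.\tag{11}$$

Fix the random seed of the algorithm. We may assume that it reads no column twice, and that it ends by reading the $k$ columns it outputs. It then reads at most $N=kp^{o(1)}$ columns. It suffices to show that w.h.p. it reads fewer than $m$ columns of the support.

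*Step 2: scenarios.* A *scenario* consists of read numbers $i_1<\dots<i_m\le N$ and distinct labels $l_1,\dots,l_m\le k$. The number of scenarios is at most
$$\binom Nm k^m\le k^me^{o(n)}.\tag{12}$$

Given a scenario, put $I=\{l_1,\dots,l_m\}$ and stop the algorithm after read number $i_m$. Let $j_h$ be the index of the column obtained at read number $i_h$. Make one extra gradient request:
$$r=y-\sum_{h\le m}u_{l_h}X_{j_h},\qquad x=X^Tr.$$
Let $\mathcal H$ be the resulting transcript, including $y$. Let $W$ be the set of columns read, and let $V$ be the span of the requested vectors. Then $r\in V$ and $\dim V=o(n)$.

Let $\mathcal E$ be the event that the following conditions hold. The $o(\cdot)$ terms are deterministic and are the same for all scenarios.

1. $\pi(l_h)=j_h$ for all $h$, and $\pi(l)\notin W$ for all $l\notin I$.
2. $\|y\|^2=(1+o(1))n\omega^2$ and $\|r\|^2=(1+o(1))n\omega_I^2$.
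3. $\sum_{l\notin I}(x_{\pi(l)}-u_l)^2=o(k)$.
4. $|\{j:|x_j|\ge t\}|\le p\exp(-t^2/(2\omega_I^2)+o(L))$ for $0\le t\le\lambda$.

This event is determined by $(\mathcal H,\pi)$.

Suppose the algorithm reads $m$ columns of the support. The first $m$ of them define a scenario that satisfies condition 1. We claim that w.h.p. it also satisfies the other three.

Since $k=o(n)$, (2) shows that all singular values of $(X_S,\ \varepsilon/(\sigma\sqrt n))$ are $1+o(1)$. Under condition 1 we have $r=\sum_{l\notin I}u_lX_{\pi(l)}+\varepsilon$, and $n\sigma^2$ is of order $k$. This gives conditions 2 and 3 for all $I$ at once.

For condition 4, (2) and a union bound show that w.h.p. every index set $J$ of size $q\ge n$ satisfies
$$\sqrt n\,\|X_J\|\le\sqrt q\,\big(\sqrt{2\log(p/q)}+4\big).$$
So for every unit vector $v$ and every $h\ge0$, at most $\max\{n,\,pe^{-(h-4)_+^2/2}\}$ indices have $\sqrt n|X_j^Tv|\ge h$. Take $v=r/\|r\|$. Condition 4 follows from $n=pe^{-L}$ and (11).

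It remains to sum $\mathbb P(\mathcal E)$ over all scenarios.

*Step 3: change of measure.* Let $\mathbb Q$ be the law under which $X$, $\pi$ and $y\sim N(0,\omega^2I)$ are independent. Write $\phi_\sigma$ for the density of $N(0,\sigma^2I)$. Then
$$\frac{d\mathbb P}{d\mathbb Q}=\frac{\phi_\sigma(y-X\beta^\dagger)}{\phi_\omega(y)}.$$
Each request is a linear measurement of $X$, chosen from $y$ and the earlier answers. So under $\mathbb Q$, given $(\mathcal H,\pi)$, the projections of the unread columns onto $V^\perp$ are independent Gaussians with covariance $I/n$.

Put $f=\sum_{l\notin I}u_lX_{\pi(l)}$. On $\mathcal E$ we have $y-X\beta^\dagger=r-f$. Integrating out the component of $f$ in $V^\perp$ gives
$$\mathbb E_{\mathbb Q}\Big[\frac{d\mathbb P}{d\mathbb Q}\,\Big|\,\mathcal H,\pi\Big]=\Big(\frac{\omega_I}{\sigma}\Big)^{\dim V}\Big(\frac\omega{\omega_I}\Big)^n\exp\Big(\frac{\|y\|^2}{2\omega^2}-\frac{\|P_V(r-f)\|^2}{2\sigma^2}\Big).$$
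The first factor is $e^{o(n)}$, because $\kappa>0$. Conditions 2 and 3 give $r^T(r-f)=(1+o(1))n\sigma^2$. As $r\in V$,
$$\|P_V(r-f)\|^2\ge(1-o(1))\,n\sigma^4/\omega_I^2.$$
On $\mathcal E$, the conditional likelihood ratio is therefore at most
$$(\omega/\omega_I)^n\exp\big(\|u_{I^c}\|^2/(2\omega_I^2)+o(n)\big).\tag{13}$$

*Step 4: counting.* Under $\mathbb Q$, the injection $\pi$ is independent of $\mathcal H$. Condition 1 fixes $\pi$ on $I$. By condition 3, all but $o(k)$ labels $l\notin I$ satisfy $|x_{\pi(l)}|\ge|u_l|-o(1)$.

There are at most $2^k$ choices of the exceptional labels, and each such label has at most $p$ positions. Condition 4 bounds the number of positions for each of the other labels. Since $\omega_I^{-2}=O(L)$ and there are at least $(p-k)^k$ injections,
$$\mathbb Q(\mathcal E\mid\mathcal H)\le p^{-m}\exp\big(-\|u_{I^c}\|^2/(2\omega_I^2)+o(n)\big).\tag{14}$$

By (11),
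$$n\log(\omega/\omega_I)\le\|u_I\|^2/(2\omega_I^2)\le(1-\eta)mL.$$
Multiplying (12), (13) and (14), the sum over all scenarios is at most
$$(k/p)^m\,e^{(1-\eta)mL+o(n)}=e^{-\eta mL+o(n)}.$$
This tends to zero because $mL$ is of order $n$. ∎

### E. Proof of Theorem 4

Here again $L=(1+o(1))\log(p/k)$.

*Parts (a) and (b).* The sum $\|b_\lambda\|^2/\lambda^2$ has $k$ independent terms in $[0,1]$. Its mean is
$$\frac k{\log D}\int_{1/\lambda}^{D/\lambda}(u-T(u;1))^2\,\frac{du}u\ \le\ \frac{\rho^2\Gamma k}{2\log D}.$$
By Bernstein's inequality, w.h.p. it is within $o(k/\log D)$ of its mean at all grid points in $[\lambda_{\min},D/\rho]$. For $\lambda\ge D$, the vector $b_\lambda$ is constant. Since $\sigma^2L\to0$, we get uniformly
$$\Theta(\lambda)\le\frac{\Gamma kL}{(n-k)\log D}+o(1).$$
In case (a), the right side is at most $1/(1+\eta)+o(1)$, and (4) holds. So Theorem 1(a) applies. If $\log D=o(\log p)$, then $k=o(n)$ and the plain version is covered too.

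For (b), take a large fixed grid point $\lambda$. The integral is then close to $\rho^2\Gamma/2$, and $k_\lambda=(1-o(1))k$. Since $1/(1-\eta)>1+\eta$, we have $\Theta(\lambda)\ge1+\eta$ w.h.p. So Theorem 1(b) applies.

*Part (c).* Extra observations can only help. Increasing $n$ by a bounded factor changes $\sigma$ by a bounded factor after renormalization. Since $\log D=O(L)$, we may therefore decrease $\eta$ and assume that $n=\lfloor(1-\eta)n(1)\rfloor\ge(1+c')k$ for some $c'>0$.

Put $\theta=\eta/2$. Let $S_1$ index the coefficients of magnitude larger than $D^\theta$, and let $S_2=S\setminus S_1$. Use the subscripts $1,2$ for the corresponding sizes, columns and coefficients. W.h.p. $k_2=(\theta+o(1))k$.

Reveal $S_1$ and the projection of $\varepsilon$ onto the range of $X_1$. Let $\Pi$ project onto the orthogonal complement of that range. The informative data are now $X$, $\Pi y$ and
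$$v=\beta_1+\zeta,\qquad\zeta=X_1^+X_2\beta_2.$$
The entries of $\beta_1$ are independent with density $f(x)=1/(2(1-\theta)|x|\log D)$ on $D^\theta\le|x|\le D$.

Define $\mathbb Q$ by drawing $\Pi y$ and $v$ independently of $\beta_2$, as follows. The vector $\Pi y$ is centered Gaussian on the range of $\Pi$, with variance $\omega^2=\sigma^2+kD^{2\theta}/n$ per coordinate. The entries of $v$ are independent with density
$$\tilde f(x)=\frac1{Z\,(|x|+D^\theta)(1+|x|/D)},$$
whose normalizing constant satisfies $Z\le C\log D$. For $x$ in the support of $f$,
$$f(x)/\tilde f(x+h)\le C(2+|h|/D^\theta)^2.$$

Under $\mathbb P$, w.h.p. $\|\Pi y\|^2=O(n\omega^2)$ and $\|\zeta\|^2=O(kD^{2\theta})$, by (2). Hence w.h.p.
$$\log\frac{d\mathbb P}{d\mathbb Q}\le(n-k_1)\log(\omega/\sigma)+O(n).$$
The assumption on $\sigma$ gives $\log(\omega/\sigma)\le(\theta+o(1))\log D$. Also $n=o(kL)$, and $n-k_1\le(1-\eta+o(1))kL/\log D$ because $\theta<\eta$. So the log-likelihood ratio is w.h.p. at most $(1-\eta+o(1))\theta kL$.

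Under $\mathbb Q$, any estimator finds $S_2$ with probability at most
$$\binom{p-k_1}{k_2}^{-1}\le e^{-(1-o(1))\theta kL}.$$
Its success probability under $\mathbb P$ is therefore at most $o(1)+e^{-(\eta-o(1))\theta kL}$. ∎

### F. Proof of Theorem 5

Use (5) with $F=S$ and $a=1$. Apply (6) to all sets of size at most two. W.h.p. all off-diagonal entries of $R(1)$ are $o(1)$, and its diagonal entries at false indices are $\alpha+o(1)$. Also $\|g\|_\infty=o(\lambda)$.

At a step whose active set is $S\cup\{j\}$, with $T_i^t$ equal to the identity on $S$, the only nonzero entry of $w$ is $w_j=\beta_j$. Thus
$$z_j=(\alpha+o(1))\beta_j+o(\lambda),\qquad|e_i|=o(\lambda+|\beta_j|)\quad(i\ne j).$$

Suppose the previous value of $z_j$ has sign $\varsigma$ and magnitude in $(\lambda,\gamma\lambda)$. Then (3) gives $(1-1/\gamma)\beta_j=z_j-\varsigma\lambda$. So $\beta_j=O(\lambda)$ and
$$z_j=-(q+o(1))\,\varsigma\lambda,\qquad q=\frac{\alpha}{1-\alpha-1/\gamma}.$$
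Every other coordinate stays in its piece. There are three cases.

- If $\alpha<(\gamma-1)/(2\gamma)$, then $q<1$. The index $j$ is dropped, and $\beta^2=\beta^o$.
- If $\alpha>(\gamma-1)/(\gamma+1)$, then $q>\gamma$. The second step imposes $\beta_j=z_j$, so $z_j=o(\lambda)$ and $\beta^3=\beta^o$.
- In the stated interval, $1<q<\gamma$. The index $j$ alternates between the two concave pieces forever, and the iterates have period two.

In the first two cases the iteration then stays at $\beta^o$, because $\|g\|_\infty=o(\lambda)$. ∎
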